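# Sorted Random Walks for Viscous Conservation Laws: Nearly Optimal Particle Error, Uniformly in the Viscosity

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the random walk method for the one-dimensional equation $\partial_tu+\partial_xF(u)=\nu\,\partial_x^2u$ when the particles are sorted before each displacement and the random numbers are evenly spread. The flux is of class $C^2$ and need not be convex. The initial data have bounded variation and exponential tails. We assume that $0<\nu\le1$ and that the time step $h$ is at most a small fixed multiple of $\nu$. Each diffusion step is divided into $\mathcal O(\log N)$ moves, where $N$ bounds the number of particles. We bound the mean $L^1$ distance between the particle solution and the deterministic splitting solution at a bounded time, with a constant independent of $\nu$ and $h$. Up to logarithmic factors, the bound is $N^{-1/2}$ for independent numbers, $N^{-3/4}$ for extended Latin hypercube samples and $N^{-1}$ for a randomly shifted golden ratio sequence. The last order is the best possible for approximating a smooth nonconstant profile with $N$ jumps. For a $C^3$ flux, the splitting adds a deterministic error $\mathcal O(h/\nu+h\log(1/h))$.

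## 1 Introduction

Random walks are often used for the diffusive part of a nonlinear problem. They were introduced in fluid mechanics for slightly viscous flows [8], where the solution has thin layers and the particles gather in them. Their weakness is the slow convergence of Monte Carlo (MC) methods. The model problem is the viscous conservation law

$$\frac{\partial u}{\partial t}+\frac{\partial F(u)}{\partial x}=\nu\frac{\partial^2u}{\partial x^2},\qquad u(x,0)=u_0(x),\qquad x\in\mathbf R,\ t>0. \tag{1}$$

The gradient random walk [12] approximates $u$ by a step function with $N$ small jumps, called particles. In a time step $h$, every particle is convected and then receives a Gaussian displacement.

With independent displacements, Roberts [22] proved an $L^1$ error of order $N^{-1/4}$, up to logarithms, for the Burgers equation. Bossy and Talay [6] obtained $\mathcal O(N^{-1/2}+h^{1/2})$ and Bossy [5] obtained $\mathcal O(N^{-1/2}+h)$. Bencheikh and Jourdain [4] proved the latter order for general monotone data, together with a bias $\mathcal O(N^{-1}+h)$. These are estimates for a fixed viscosity. The order $N^{-1/2}$ cannot be improved with independent displacements, even when $F=0$. Antithetic couplings are studied in [1].

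Another approach is to sort the particles by position and to drive them with evenly spread numbers. It goes back to Lécot [16] and was applied to diffusion in [17, 20]. El Haddad, Fakhereddine, Lécot and Venkiteswaran [11] combined it with extended Latin hypercube sampling (ELHS) and observed a variance of order close to $N^{-3/2}$ for the heat equation. They left open both an error bound and the treatment of more complex diffusion problems. Variance bounds of order $N^{-3/2}$ hold for certain one-dimensional Markov chains [10, 18], and a bound of order $N^{-4/3}$ holds for one-dimensional Metropolis chains over a fixed number of steps [9]. These results concern linear evolutions. For McKean–Vlasov equations, quasi-Monte Carlo errors of order $N^{-1+\varepsilon}$ are proved in [3], for smooth coefficients and with constants depending on the number of steps. The particle velocity for (1) depends on the rank and is not smooth.

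We show that sorted random walks solve (1) with a particle error of order nearly $N^{-1}$, and that the constant does not deteriorate as the viscosity vanishes. By *particle error* we mean the expected $L^1$ distance to the deterministic splitting scheme with the same time step. Suppose that $F$ is $C^2$, that the initial particles lie within $\mathcal O(\log N)$ of the origin, that $0<\nu\le1$, and that $h\le c\nu$ for a constant $c$ depending on $F$. With the graded diffusion step defined below, the particle error on a bounded time interval is at most a constant times the following quantities.

| Random numbers | Bound |
|---|---|
| Independent | $N^{-1/2}(\log N)^4$ |
| ELHS | $N^{-3/4}(\log N)^{9/2}$ |
| Shifted golden ratio sequence | $N^{-1}(\log N)^5$ |

The constant depends neither on $\nu$ nor on $h$. The last line is, up to logarithms, the order of front tracking for the inviscid equation [19]. To our knowledge, it is the first bound of this order for a random walk approximation of (1), even for fixed $\nu$. We do not know of an earlier proof of the uniformity in $\nu$, even for the first line.

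Two standard arguments fail to give this result. Adding the one-step errors by $L^1$ contraction produces a factor $1/h$. Using their martingale structure in a Gronwall argument produces a factor $e^{C/\nu}$. We work instead with the primitive of the error, as Nessyahu and Tadmor [21] do for deterministic schemes. An exponential transformation, suggested by that of Hopf [14], lets the viscosity absorb the nonlinear terms. The dissipation which remains bounds the error on average over time. Restarting the comparison $\mathcal O(\log N)$ times then gives a bound at the final time.

In Sect. 2 we treat one diffusion step as a quadrature and estimate its error. In Sect. 3 we describe the algorithm and prove the main theorem. In Sect. 4 we compare the result with the exact solution.

## 2 Numerical Integration

Let $N\ge3$ and $\ell:=\log N$. We write $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for norms of functions on $\mathbf R$, $\mathrm{TV}$ for total variation, and $|X|_8:=(E|X|^8)^{1/8}$ for a random variable $X$. The letter $Z$ denotes a standard normal variable and $\Phi$ its distribution function. The density of $rZ$ is $G_r$, with $G_0*v:=v$. In this section $C$ denotes absolute constants.

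A *sample* is a random vector $(U_1,\dots,U_N)$ whose entries are each uniform on $(0,1)$. We measure its quality by

$$\mathscr D:=\max_{1\le k\le N}\ \sup_{0\le t\le1}\big|\#\{j\le k:U_j\le t\}-kt\big|,\qquad D:=|\mathscr D|_8. \tag{2}$$

We always have $1/2\le\mathscr D\le N$. Besides independent entries, we consider two constructions.

**ELHS** [11]. Let $N=n^2$ and let $\pi_1,\pi_2$ be independent uniform permutations of $\{1,\dots,n\}$. For $1\le i,j\le n$, the entry with index $(i-1)n+\pi_1(j)$ is drawn uniformly in $((k-1)/N,k/N)$, where $k=(j-1)n+\pi_2(i)$.

**Golden ratio sequence.** One uniform number $U$ is drawn, and $U_k$ is the fractional part of $U+k(\sqrt5-1)/2$.

**Proposition 1.** *We have $D\le CN^{1/2}$ for independent entries, $D\le CN^{1/4}\ell^{1/2}$ for ELHS, and $D\le C\ell$ for the golden ratio sequence.*

*Proof.* For independent entries, the supremum over $t$ in (2) is a submartingale in $k$. The first bound follows from the inequalities of Doob and of Dvoretzky, Kiefer and Wolfowitz.

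For ELHS, write $k=an+a'$ and $t=(bn+b')/N$ with $0\le a',b'<n$. The count in (2) differs by at most one from

$$ab+\#\{j\le b:\pi_1(j)\le a'\}+\#\{i\le a:\pi_2(i)\le b'\}.$$

The last two terms are hypergeometric, with means $a'b/n$ and $ab'/n$, while $kt=ab+a'b/n+ab'/n+a'b'/N$. Hoeffding's inequality for sampling without replacement and a union bound show that the largest deviation has $L^8$ norm $\mathcal O(\sqrt{n\log n})$. Other values of $t$ add at most $2$.

The third bound is the classical discrepancy estimate for multiples of a number with bounded partial quotients [15, Chap. 2]. A shift modulo one changes it by at most a constant factor. □

A *configuration* consists of $M\le N$ particles with positions $x_k\in\mathbf R$ and signs $s_k=\pm1$. It represents the function

$$u(x)=\frac1N\sum_{k=1}^Ms_k1_{[x_k,\infty)}(x). \tag{3}$$

A *move of size $r$* is made as follows. List the positive particles by increasing position, followed by the negative particles by increasing position. Draw a sample, independent of everything before. Displace the $k$th particle of the list by $rZ_k$, where $Z_k:=\Phi^{-1}(U_k)$.

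Let $\sigma>0$. We consider two diffusion steps of variance $\sigma^2$.

- The *plain step* is one move of size $\sigma$. With positive particles and ELHS, this is the step of [11].
- The *graded step* consists of $L+1$ moves, where $L:=\lceil2\log_2N\rceil$. Their sizes are $r_j:=2^{-j/2}\sigma$ for $1\le j\le L$, and $r_{L+1}:=r_L$.

In both cases, the total displacement of any given particle is distributed as $\sigma Z$. If the step takes $u$ to $\tilde u$, we put

$$\xi:=\tilde u-G_\sigma*u,\qquad \Xi(x):=\int_{-\infty}^x\xi(y)\,dy.$$

**Proposition 2.** *For every configuration and both steps, $\xi(x)$ and $\Xi(x)$ have mean zero, and*

$$E\exp(2\|\xi\|_1/\sigma)\le C,\qquad \big|\,\|\Xi\|_\infty\big|_8\le C\sigma\ell^{1/2}\frac DN. \tag{4}$$

*Moreover, $\big|\,\|\xi\|_\infty\big|_8$ is at most $C(D/N)^{1/2}$ for the plain step and at most $C\ell^2D/N$ for the graded step.*

*Proof.* Let $d_k$ be the total displacement of particle $k$. Its law gives the zero means. Since $\|\xi\|_1\le N^{-1}\sum_k(|d_k|+\sigma)$, Jensen's inequality gives the first bound in (4). For the other bounds we treat each sign separately, so that the functions (3) may be taken nondecreasing.

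Consider one move of size $r$. The particles under consideration have consecutive indices in the list and nondecreasing positions $y_k$. Let $f$ be Lipschitz, with $f'$ of bounded variation. Then

$$\sum_k\big(f(y_k+rZ_k)-Ef(y_k+rZ)\big)=-r\int_{\mathbf R}\sum_kf'(y_k+rz)\big(1_{\{Z_k\le z\}}-\Phi(z)\big)\,dz.$$

Let $\Delta(z)$ be the largest absolute value of $\sum_k(1_{\{Z_k\le z\}}-\Phi(z))$ over intervals of indices, and let $\Lambda:=\int\Delta(z)\,dz$. Summation by parts in $k$ gives, simultaneously for all $f$,

$$\Big|\sum_k\big(f(y_k+rZ_k)-Ef(y_k+rZ)\big)\Big|\le r\Lambda\big(\|f'\|_\infty+\mathrm{TV}(f')\big). \tag{5}$$

Put $z_0:=4\ell^{1/2}$. We use $\Delta\le2\mathscr D$ on $[-z_0,z_0]$, and the triangle inequality outside this interval. We obtain

$$\Lambda\le4z_0\mathscr D+\sum_{k=1}^N(|Z_k|-z_0)_++NE(|Z|-z_0)_+.$$

Since $|(|Z|-z_0)_+|_8\le Ce^{-z_0^2/16}=C/N$, it follows that $|\Lambda|_8\le C\ell^{1/2}D$.

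Let $u^{(j)}$ be the function after move $j$, with $u^{(0)}=u$. Let $\Lambda_j$ be the variable $\Lambda$ of this move, and put $\tau_j^2:=\sum_{i>j}r_i^2$. For the plain step there is only one term, with $r_1=\sigma$ and $\tau_1=0$. We have

$$\xi=\sum_jG_{\tau_j}*\big(u^{(j)}-G_{r_j}*u^{(j-1)}\big). \tag{6}$$

Apply (5) with $f(y)=E(x-y-\tau_jZ)_+$, for which $\|f'\|_\infty+\mathrm{TV}(f')=2$. This gives $\|\Xi\|_\infty\le2N^{-1}\sum_jr_j\Lambda_j$. As $\sum_jr_j\le C\sigma$, the second bound in (4) follows.

For the plain step, $N\xi(x)=\sum_k(1_{\{U_k\le t_k\}}-t_k)$, where $t_k:=\Phi((x-y_k)/\sigma)$ is nonincreasing. Cut the indices into blocks of length at most $b$. A block contributes at most $2\mathscr D$ plus $b$ times the oscillation of $t_k$ on it. Hence $N\|\xi\|_\infty\le2\mathscr D(N/b+1)+b$, and we choose $b=\lceil\sqrt{N\mathscr D}\,\rceil$.

For the graded step, $\tau_j=r_j$ when $j\le L$. Put $r:=r_L\le\sigma/N$. We apply (5) with $f(y)=\Phi((x-y)/\tau_j)$ to the first $L$ terms of (6), and get

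$$\|G_r*u^{(L)}-G_\sigma*u\|_\infty\le\varepsilon:=\frac CN\sum_{j\le L}\Lambda_j,\qquad|\varepsilon|_8\le C\ell^{3/2}\frac DN.$$

Suppose that, after move $L$, an interval of length $r$ contains $N\beta$ particles. Then $G_r*u^{(L)}$ increases by at least $\beta/3$ across it. Since $G_\sigma*u$ has Lipschitz constant at most $1/\sigma$, we have $\beta\le\beta_*:=3(1/N+2\varepsilon)$. If $Z^*$ is the maximum of the $|Z_k|$ in the last move, then

$$\|u^{(L+1)}-u^{(L)}\|_\infty\le(2Z^*+1)\beta_*,\qquad\|G_r*u^{(L)}-u^{(L)}\|_\infty\le2\beta_*.$$

Finally, $Z^*$ is independent of $\varepsilon$, and $|Z^*|_8\le C\ell^{1/2}$ by a union bound. This proves the last assertion. □

The factor $\sigma$ in (4) makes the squared errors on the primitive summable over the time steps. The purpose of the grading is to bring the error on the function itself down to the same order $D/N$.

## 3 Simulation of Convection and Diffusion

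Let $F\in C^2[-1,1]$ and $K:=1+\max|F'|+\max|F''|$. We choose a time step $h$ and put $\sigma:=\sqrt{2\nu h}$. We start from a deterministic configuration $u^0$. The configuration $u^{p+1}$ is obtained from $u^p$ in two stages.

**Convection.** Order all the particles by position, breaking ties arbitrarily. The partial sums of $s_k/N$ before and after particle $k$ are two values $a_k$ and $b_k=a_k+s_k/N$. Displace the particle by
$$h\,\frac{F(b_k)-F(a_k)}{b_k-a_k}.$$

**Diffusion.** Perform a plain or a graded step of variance $\sigma^2$.

We speak accordingly of the plain or the graded scheme. A time step costs $\mathcal O(N\ell)$ or $\mathcal O(N\ell^2)$ operations, respectively. Signed particles of this kind are used in [13].

Convection is an instance of Brenier's transport-collapse operator [7]. Let $\mathscr V$ be the set of functions with $v(-\infty)=0$ and $\mathrm{TV}(v)\le1$. Let $F_N$ be the piecewise linear interpolant of $F$ at the multiples of $1/N$, so that $|F_N'|\le K$ and $|F_N'-F'|\le K/N$. Put $\chi(\eta,a):=1_{\{0<\eta<a\}}-1_{\{a<\eta<0\}}$. For $v\in\mathscr V$, define

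$$\mathcal Tv(x):=\int_{-1}^1\chi\big(\eta,v(x-hF_N'(\eta))\big)\,d\eta,\qquad Sv:=G_\sigma*\mathcal Tv. \tag{7}$$

If $u$ is given by (3), the jumps of $\chi(\eta,u(\cdot))$ are those of the particles for which $\eta$ lies between $a_k$ and $b_k$. So the convection stage takes $u$ to $\mathcal Tu$.

We have $\int|\chi(\eta,a)-\chi(\eta,b)|\,d\eta=|a-b|$. Hence $\mathcal T$ and $S$ do not increase $L^1$ distances. They commute with translations, so they do not increase total variation. They map $\mathscr V$ into itself and preserve the limits at $\pm\infty$. The coarea formula gives $\|\mathcal Tv-v\|_1\le Kh$ on $\mathscr V$.

The deterministic splitting solution is $S^pu^0$. Let $\mathscr F_p$ be the history of the first $p$ steps. The particle solution satisfies

$$u^p=g^p+\xi^p,\qquad g^p:=Su^{p-1}=E[u^p\mid\mathscr F_{p-1}].$$

Proposition 2 applies to $\xi^p$ and its primitive $\Xi^p$, conditionally on $\mathscr F_{p-1}$. The function $g^p$ is explicit: it is obtained by replacing each jump, after convection, with a Gaussian distribution function.

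**Theorem 1.** *Let $F\in C^2[-1,1]$ and $R,T>0$. There are $c>0$, depending only on $F$, and $C$, depending only on $F,R,T$, with the following property. Suppose that $0<\nu\le1$, $0<h\le c\nu$ and $1\le P\le T/h$, and that the initial particles lie in $[-R\ell,R\ell]$. Then the graded scheme satisfies*

$$E\|u^P-S^Pu^0\|_1\le C\ell^4\frac DN, \tag{8}$$

*and the plain scheme satisfies*

$$E\|g^P-S^Pu^0\|_1\le C\ell^2\big(\ell^{1/2}+\nu^{-1/2}\big)\frac DN. \tag{9}$$

The table in Sect. 1 follows from (8) and Proposition 1. In the rest of this section, $C$ depends only on $F,R,T$.

The proof uses two deterministic lemmas. The first one says that convection transports the primitive of the error along the characteristics of the reference solution, up to a local quadratic term.

**Lemma 1.** *Assume $Kh\le\sigma$. Let $v,g\in G_\sigma*\mathscr V$ and $u\in\mathscr V$, with $u-v\in L^1$. Let $W$ and $z$ be the primitives of $u-v$ and $\mathcal Tu-\mathcal Tv$ which vanish at $-\infty$. Then $\psi(x):=x+hF'(v(x))$ is an increasing diffeomorphism of $\mathbf R$, with $\|\psi'-1\|_1\le Kh$, and*

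$$|z(\psi(x))-W(x)|\le16Kh\Big(|g(x)-v(x)|+\|u-g\|_\infty+\frac1N\Big)^2.$$

*Proof.* The functions $v$ and $g$ have Lipschitz constant at most $1/(2\sigma)$. So $|\psi'-1|\le Kh|v'|\le1/2$, which proves the assertions on $\psi$. By Fubini's theorem,

$$z(\psi(x))-W(x)=\int_{-1}^1\int_x^{\psi(x)-hF_N'(\eta)}\big(\chi(\eta,u(y))-\chi(\eta,v(y))\big)\,dy\,d\eta.$$

The integrand is bounded by one. Put $X:=|\eta-v(x)|+1/N$, and let $b$ be the quantity which is squared in the statement. If a pair $(\eta,y)$ contributes, then $|y-x|\le KhX$, and $\eta$ lies between $u(y)$ and $v(y)$. Therefore

$$X\le\max\big(|u(y)-v(x)|,|v(y)-v(x)|\big)+\frac1N\le b+\frac{|y-x|}{2\sigma}\le b+\frac X2.$$

Thus $X\le2b$, and the contributing pairs lie in a rectangle with sides $4b$ and $4Khb$. □

Taylor's formula gives, for all real $a$ and $t$,

$$\tfrac12t^2e^{-|t|}\cosh a\le\cosh(a+t)-\cosh a-t\sinh a\le\tfrac12t^2e^{|t|}\cosh a. \tag{10}$$

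The second lemma is a variant of the reverse Poincaré inequality for the heat semigroup [2].

**Lemma 2.** *There is an absolute constant $c_0>0$ such that, if $z$ has Lipschitz constant at most $2$, $w:=G_\sigma*z$ and $0<\lambda\sigma\le1$, then*

$$G_\sigma*\cosh(\lambda z)\ge\cosh(\lambda w)\big(1+c_0\lambda^2\sigma^2(w')^2\big).$$

*Proof.* Fix $x$ and put $Y:=z(x+\sigma Z)-w(x)$. Then $EY=0$, $E[YZ]=\sigma w'(x)$ and $\lambda|Y|\le2|Z|+2$. By the Cauchy–Schwarz inequality,

$$\sigma^2w'(x)^2\le E\big[Y^2e^{-\lambda|Y|}\big]\,E\big[Z^2e^{2|Z|+2}\big].$$

We conclude by taking expectations in the lower bound of (10), with $a=\lambda w(x)$ and $t=\lambda Y$. □

Let $\delta_1\ge1/N$ and $\delta_2\in[1/N,2]$ be numbers such that, conditionally on $\mathscr F_{p-1}$,

$$\big|\,\|\Xi^p\|_\infty\big|_8\le\sigma\delta_1,\qquad\big|\,\|\xi^p\|_\infty\big|_8\le\delta_2.$$

They are supplied by Proposition 2 and the bound $\|\xi^p\|_\infty\le2$. Put

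$$\delta^2:=\delta_1^2+\min(\delta_2^2,\ \delta_2^4/\nu). \tag{11}$$

**Proposition 3.** *Under the hypotheses of Theorem 1, for both schemes and every $0\le q<P$,*

$$\frac1{P-q}\sum_{p=q+1}^PE\|g^p-S^{p-q}u^q\|_1\le C\ell\delta.$$

*Proof.* Put $v^p:=S^{p-q}u^q$. For $p\ge q$, let $z^p$ be the primitive of $\mathcal Tu^p-\mathcal Tv^p$, so that $z^q=0$. For $p>q$, put

$$e^p:=g^p-v^p,\qquad w^p:=G_\sigma*z^{p-1},\qquad\psi_p(x):=x+hF'(v^p(x)).$$

Then $w^p$ is the primitive of $e^p$. Both are $\mathscr F_{p-1}$-measurable, while $v^p$ and $\psi_p$ are $\mathscr F_q$-measurable.

*Tails.* Let $\Theta_\pm(v):=\int e^{\pm x}|v(x)-v(\pm\infty)|\,dx$. From (7) we get $\Theta_\pm(Sv)\le e^{(K+1)h}\Theta_\pm(v)$. For a configuration, $\Theta_\pm(u)\le N^{-1}\sum_ke^{\pm x_k}$. A particle moves by at most $Kh$ in each convection stage, and its diffusive displacements are conditionally Gaussian. Therefore $E\Theta_\pm\le N^Re^{(K+1)T}$ for each of $u^p$, $g^p$ and $v^p$. With $\rho:=(R+1)\ell$ and $J:=[-\rho,\rho]$, it follows that

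$$E\int_{\mathbf R\setminus J}\big(|e^p|+|\xi^p|\big)\le\frac CN. \tag{12}$$

*One time step.* Put $\lambda:=\lambda_0/\nu$, where $\lambda_0$ will be chosen in terms of $K$. We take $c\le1$ small enough that $Kh\le\sigma$, $\lambda\sigma\le1$ and $432K\lambda h\le1$. Lemma 1 gives

$$z^p\circ\psi_p=w^p+\Xi^p+\theta,\qquad|\theta|\le48Kh\big((e^p)^2+\|\xi^p\|_\infty^2+N^{-2}\big)\le\frac1\lambda.$$

Write $A:=\cosh(\lambda w^p)$. We apply the upper bound of (10) with $a=\lambda w^p$ and $t=\lambda(\Xi^p+\theta)$, and we condition on $\mathscr F_{p-1}$. The term linear in $\Xi^p$ disappears. In the quadratic term, we separate the factor $e^{\lambda|\Xi^p|}\le\exp(\|\xi^p\|_1/\sigma)$ by the Cauchy–Schwarz inequality and (4). Since $|e^p|\le2$, we obtain, at every point $x$,

$$\begin{aligned}E\big[\cosh(\lambda z^p\circ\psi_p)\mid\mathscr F_{p-1}\big]\le A&+C_1\lambda h\Big((e^p)^2A+\delta_2^2\sqrt{A^2-1}\Big)\\&+C_1\lambda^2\big(\sigma^2\delta_1^2+h^2(e^p)^2+h^2\delta_2^4\big)A,\end{aligned} \tag{13}$$

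where $C_1$ depends only on $K$. We choose $\lambda_0:=2C_1/c_0$ and require also $C_1c\le c_0/2$. Then the two terms containing $(e^p)^2$ add up to at most $c_0\lambda^2\nu h(e^p)^2A$.

Put $\mu:=\lambda^2\nu\delta^2$. We claim that the terms containing $\delta_1$ or $\delta_2$ add up to at most $Ch(\mu A+A-1)$. First, $\lambda^2\sigma^2\delta_1^2\le2h\mu$. For the other two terms we distinguish two cases.

- If $\delta_2^2\ge\nu$, then $\delta_2\le\delta$. So $\lambda\delta_2^2\le\mu/\lambda_0$ and $\lambda^2h\delta_2^4\le4\mu$.
- If $\delta_2^2<\nu$, then $\lambda^2\delta_2^4\le\mu$. So $\lambda\delta_2^2\sqrt{A^2-1}\le A-1+\mu A$ and $\lambda^2h\delta_2^4\le\mu$.

This proves the claim. On the other hand, Lemma 2 gives

$$A\big(1+2c_0\lambda^2\nu h(e^p)^2\big)\le G_\sigma*\cosh(\lambda z^{p-1}).$$

Let $E_q$ denote expectation given $\mathscr F_q$, and put $y^p:=E_q\cosh(\lambda z^p)-1\ge0$. Combining the last inequality with (13), and using $A\ge1$, we arrive at

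$$y^p\circ\psi_p+c_0\lambda^2\nu h\,E_q(e^p)^2\le\big(1+Ch(1+\mu)\big)\,G_\sigma*y^{p-1}+Ch\mu. \tag{14}$$

Since $y^q=0$ and $\psi_p$ is onto, taking suprema in (14) and iterating gives

$$\|y^p\|_\infty\le C\mu\,e^{C(1+\mu)}\qquad(q\le p\le P). \tag{15}$$

*The case $\mu\le1$.* Here $\|y^p\|_\infty\le C\mu$. Take a smooth function $0\le\zeta\le1$, equal to one on $J$, supported in $[-\rho-1,\rho+1]$, with $\|\zeta'\|_1+\|\zeta''\|_1\le C$. We have $|\psi_p(x)-x|\le Kh$ and $\|\psi_p'-1\|_1\le Kh$, so that $\|(\zeta\circ\psi_p)\psi_p'-\zeta\|_1\le Ch$. A change of variables gives

$$\int\zeta\,(y^p\circ\psi_p)\ge\int\zeta y^p-Ch\mu.$$

Also $\|G_\sigma*\zeta-\zeta\|_1\le C\sigma^2\le Ch$, whence

$$\int\zeta\,(G_\sigma*y^{p-1})\le\int\zeta y^{p-1}+Ch\mu.$$

We multiply (14) by $\zeta$, integrate, and sum over $p$. The integrals $\int\zeta y^p$ telescope. The first of them is zero and the last is nonnegative. Thus

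$$c_0\lambda^2\nu h\sum_{p=q+1}^PE_q\int_J(e^p)^2\le C(P-q)h\rho\mu=C(P-q)h\rho\,\lambda^2\nu\delta^2.$$

The viscosity cancels. By the Cauchy–Schwarz inequality, the average over $p$ of $E\int_J|e^p|$ is at most $C\rho\delta$.

*The case $\mu>1$.* By Jensen's inequality and (15),

$$\lambda E_q|z^p(x)|\le\log\big(2+2y^p(x)\big)\le C\mu.$$

Hence $E|w^p(x)|\le C\mu/\lambda\le C\delta^2$ for every $x$. Now

$$|e^p(x)|\le\delta^{-1}|w^p(x+\delta)-w^p(x)|+\mathrm{TV}\big(e^p;[x,x+\delta]\big),$$

and $\mathrm{TV}(e^p)\le2$. Integration over $J$ gives $E\int_J|e^p|\le C\rho\delta$ for every $p$.

In both cases the result follows from (12), because $\delta\ge1/N$. □

The bound of Proposition 3 does not depend on the length of the time window. This is what allows us to pass from averages to the final time.

*Proof of Theorem 1.* For $0\le q\le P-1$, put $V^q:=S^{P-q}u^q$. Then $V^0=S^Pu^0$ and $V^{P-1}=g^P$. For $q<p\le P$, the $L^1$ contraction property gives

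$$\|V^{p-1}-V^q\|_1\le\|g^p-S^{p-q}u^q\|_1.$$

Suppose that $n:=P-1-q\ge1$. At least half of the indices $p\in\{q+1,\dots,P\}$ satisfy $P-p\le n/2$. By Proposition 3, there is therefore a deterministic index $q'=p-1$ such that

$$P-1-q'\le n/2,\qquad E\|V^{q'}-V^q\|_1\le C\ell\delta.$$

We start with $q=0$ and repeat. After at most $C\ell$ repetitions we reach an index with $nh\le N^{-2}$.

If $n=0$, then $V^q=g^P$. Otherwise the remaining time $\tau:=(n+1)h$ is at most $2N^{-2}$. A bound on the mean displacement of the particles gives

$$E\|g^P-u^q\|_1\le E\|u^P-u^q\|_1\le K\tau+\sqrt{2\nu\tau}.$$

The same bound holds for $\|V^q-u^q\|_1$. Indeed, $V^q$ is within $K\tau$ of $G_{\sqrt{2\nu\tau}}*u^q$, by $\|\mathcal Tv-v\|_1\le Kh$. So $E\|g^P-V^q\|_1\le C/N$. Altogether,

$$E\|g^P-S^Pu^0\|_1\le C\ell^2\delta.$$

For the plain scheme, (11) and Proposition 2 give $\delta\le\delta_1+\delta_2^2\nu^{-1/2}\le C(\ell^{1/2}+\nu^{-1/2})D/N$, which proves (9). For the graded scheme, $\delta\le\delta_1+\delta_2\le C\ell^2D/N$. In addition, $E\|\xi^P\|_1\le C\ell\delta_2$ by (12). This proves (8). □

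If the constant is allowed to depend on the viscosity, there is also a pointwise estimate. In particular it bounds the variance, which is the quantity measured in [11].

**Proposition 4.** *For the graded scheme, any initial configuration, $0<\nu\le1$ and $1\le P\le T/h$,*

$$\sup_x\big(E|u^P(x)-S^Pu^0(x)|^2\big)^{1/2}\le Ce^{C/\nu}\Big(\ell^2+\sqrt{\ell\log(2P)}\Big)\frac DN.$$

*Proof.* Denote the left side by $\varepsilon_P$, and put $\sigma_n:=\sigma\sqrt n$. We have

$$u^P-S^Pu^0=\sum_{p=1}^PG_{\sigma_{P-p}}*\xi^p+\sum_{p=0}^{P-1}G_{\sigma_{P-p}}*\big((\mathcal Tu^p-u^p)-(\mathcal TS^pu^0-S^pu^0)\big).$$

At a given point, the terms of the first sum are orthogonal. The last one has root mean square at most $\delta_2$. The others equal $G'_{\sigma_{P-p}}*\Xi^p$ and have root mean square at most $\delta_1(P-p)^{-1/2}$.

By (7), the $p$th term of the second sum is bounded by the convolution of $|u^p-S^pu^0|$ with
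$$\sup_{|a|\le Kh}\big|G_{\sigma_{P-p}}(\cdot-a)-G_{\sigma_{P-p}}\big|.$$
This kernel has integral at most $2Kh/\sigma_{P-p}$. Hence

$$\varepsilon_P\le\delta_2+\delta_1\sqrt{1+\log P}+\sum_{p<P}\frac{2Kh\,\varepsilon_p}{\sqrt{2\nu(P-p)h}}.$$

Multiply by $e^{-\beta Ph}$, where $\beta$ is a large multiple of $K^2/\nu$. The last sum is then at most half of $\max_{p<P}e^{-\beta ph}\varepsilon_p$, and the result follows. □

## 4 Comparison with the Exact Solution

Let $u_0$ have bounded variation, and suppose that its variation outside $[-x,x]$ is at most $Re^{-x/R}$ for all $x>0$. After an affine change of the unknown, and for $N$ in a suitable arithmetic progression, we may assume that

$$u_0\in\mathscr V,\qquad Nu_0(+\infty)\in\mathbf Z. \tag{16}$$

Write the Jordan decomposition $u_0=u_+-u_-$, where $u_\pm$ are nondecreasing and vanish at $-\infty$. We place a particle of sign $\pm$ where $u_\pm$ crosses the level $(k-1/2)/N$, for $1\le k\le\lfloor Nu_\pm(+\infty)\rfloor$. All the particles lie within $\mathcal O(\ell)$ of the origin. The functions $u^0$ and $u_0$ have the same limits at $\pm\infty$ and differ by at most $3/N$. Hence

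$$\|u^0-u_0\|_1\le C\ell/N. \tag{17}$$

**Theorem 2.** *Let $F\in C^3[-1,1]$, and let $u_0$ and $u^0$ be as above. There are $c>0$, depending only on $F$, and $C$, depending only on $F,R,T$, such that for $0<\nu\le1$, $0<h\le c\nu$ and $1\le P\le T/h$, the graded scheme satisfies*

$$E\|u^P-u(\cdot,Ph)\|_1\le C\Big(\ell^4\frac DN+\frac h\nu+h\log P\Big).$$

*In particular, with the golden ratio sequence and $h\le\nu\min(c,1/N)$,*

$$E\|u^P-u(\cdot,Ph)\|_1\le C\,\frac{(\log N)^5}N\qquad\text{for all }0<\nu\le1.$$

*Proof.* Let $\mathcal T_0$ and $S_0$ be defined by (7), with $F'$ in place of $F_N'$. They have the same contraction properties, and the coarea formula gives $\|\mathcal Tv-\mathcal T_0v\|_1\le Kh/N$ on $\mathscr V$. By (17),

$$\|S^Pu^0-S_0^Pu_0\|_1\le C\ell/N.$$

In view of Theorem 1, it remains to estimate the splitting error, and we do so in the usual way. Put $t_p:=ph$. By contraction,

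$$\|S_0^Pu_0-u(\cdot,t_P)\|_1\le\sum_{p=0}^{P-1}\|S_0u(\cdot,t_p)-u(\cdot,t_{p+1})\|_1. \tag{18}$$

The term $p=0$ is at most $2Kh$, since both functions are within $Kh$ of $G_\sigma*u_0$.

Equation (1) does not increase $L^1$ distances or total variation. We also use the standard smoothing estimate

$$\kappa(t):=\|\partial_x^2u(\cdot,t)\|_1\le C\big(\nu^{-1}+(\nu t)^{-1/2}\big), \tag{19}$$

whose constant depends only on $F$. To recall why it holds, note that $\|\partial_xu\|_\infty\le\kappa$, so that $\|\partial_x^2F(u)\|_1\le2K\kappa$. Duhamel's formula gives, for $s<t$,

$$\kappa(t)\le\frac1{\sqrt{\nu(t-s)}}+2K\int_s^t\frac{\kappa(r)}{\sqrt{\nu(t-r)}}\,dr.$$

For smooth data, the integral can be absorbed on windows whose length is a small multiple of $\nu/K^2$. This yields (19), and general data follow by approximation.

Fix $p\ge1$, and put $v_0:=u(\cdot,t_p)$ and $\kappa:=\kappa(t_p)$. If $c$ is small, (19) gives $Kh\kappa\le1/2$. The inviscid equation then has a classical solution $v(\cdot,s)$ for $0\le s\le h$, given by

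$$v\big(y+sF'(v_0(y)),s\big)=v_0(y).$$

The function $\eta\mapsto v_0(x-hF'(\eta))-\eta$ is decreasing and vanishes at $v(x,h)$. So $\mathcal T_0v_0=v(\cdot,h)$. Along the characteristics, $\partial_xv=v_0'/(1+sF''(v_0)v_0')$, whence

$$\|\partial_xv\|_\infty+\|\partial_x^2v\|_1\le C\kappa.$$

Write $G$ for $G_{\sqrt{2\nu s}}$ and put $\bar u(\cdot,s):=G*v(\cdot,s)$. Then $\bar u(\cdot,h)=S_0v_0$, and $\bar u$ solves (1) with the source term

$$\partial_x\big(F(G*v)-G*F(v)\big)=-\mathrm{Cov}_G\big(F'(v),\partial_xv\big)-\big(G*F'(v)-F'(G*v)\big)\,G*\partial_xv.$$

Here $\mathrm{Cov}_G(a,b):=G*(ab)-(G*a)(G*b)$. Expressing the covariance with two independent Gaussian shifts, we bound its $L^1$ norm by $C\sigma^2\|\partial_xv\|_\infty\|\partial_x^2v\|_1$. By Taylor's formula, the last product has $L^1$ norm at most $C\sigma^2\|\partial_xv\|_\infty^2$.

The source thus has $L^1$ norm at most $C\nu h\kappa^2\le Ch(1/\nu+1/t_p)$. By $L^1$ stability of (1), the $p$th term of (18) is at most $Ch^2(1/\nu+1/t_p)$. Summation proves the first assertion. The second follows from Proposition 1. □

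The power of $N$ cannot be improved. Suppose that $|\partial_xu(\cdot,t)|\ge b>0$ on an interval of length $a$. On a subinterval of length $a_i$, the $L^1$ distance from $u(\cdot,t)$ to any constant is at least $ba_i^2/4$. So every step function with at most $N$ jumps has an $L^1$ error of at least $ba^2/(4N+4)$.

For fixed viscosity, Theorem 2 gives accuracy $\varepsilon$ in $\mathcal O(\varepsilon^{-2})$ operations, up to logarithms. The bound $\mathcal O(N^{-1/2}+h)$ for independent displacements leads to $\mathcal O(\varepsilon^{-3})$.

## 5 Conclusion

Sorting the particles and spreading the random numbers improves the order of the random walk method for a nonlinear problem with shocks. For one-dimensional conservation laws with a $C^2$ flux, and under the condition $h\le c\nu$, the particle error of the graded scheme is controlled by the discrepancy of the sample, uniformly in the viscosity and the time step. A shifted golden ratio sequence, which needs one random number per move, attains the order $N^{-1}$ up to logarithms. With a single move per step, the same order holds for the smoothed output, at the price of a factor $\nu^{-1/2}$ in the bound.

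The uniformity concerns the number of particles and not the total work. The time step is tied to the viscosity, and we do not claim that the splitting bound $h/\nu$ is sharp. The logarithmic factors have not been optimized, the order obtained for ELHS is only an upper bound, and no numerical experiments are reported. The proof uses the primitive of the error and the $L^1$ contraction property, so systems and higher dimensions will require other arguments.

## References

1. Abkin, S., Daripa, P.: Sign-switched antithetic coupling in gradient random-walk methods for convection-diffusion equations. arXiv:2610.01120 (2026)
2. Bakry, D., Gentil, I., Ledoux, M.: Analysis and Geometry of Markov Diffusion Operators. Springer, Cham (2014)
3. Ben Rached, N., Haji-Ali, A.-L., Tempone, R., Wilkosz, L.: Forward propagation of low discrepancy through McKean–Vlasov dynamics. arXiv:2409.09821
4. Bencheikh, O., Jourdain, B.: Weak and strong error analysis for mean-field rank based particle approximations of one dimensional viscous scalar conservation law. arXiv:1910.11237
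5. Bossy, M.: Optimal rate of convergence of a stochastic particle method to solutions of 1D viscous scalar conservation laws. Math. Comp. **73**, 777–812 (2004)
6. Bossy, M., Talay, D.: A stochastic particle method for the McKean–Vlasov and the Burgers equation. Math. Comp. **66**, 157–192 (1997)
7. Brenier, Y.: Averaged multivalued solutions for scalar conservation laws. SIAM J. Numer. Anal. **21**, 1013–1037 (1984)
8. Chorin, A.J.: Numerical study of slightly viscous flow. J. Fluid Mech. **57**, 785–796 (1973)
9. Du, J., Dick, J., Pan, Z., Zhu, H.: Fixed-horizon error rates for Array-RQMC Metropolis–Hastings. arXiv:2610.36431 (2026)
10. El Haddad, R., El Maalouf, J., Lécot, C., L'Ecuyer, P.: Sudoku Latin square sampling for Markov chain simulation. In: Monte Carlo and Quasi-Monte Carlo Methods 2018. Springer, Cham (2020)
11. El Haddad, R., Fakhereddine, R., Lécot, C., Venkiteswaran, G.: Extended Latin hypercube sampling for integration and simulation. In: Monte Carlo and Quasi-Monte Carlo Methods 2012. Springer, Berlin/Heidelberg (2013)
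12. Ghoniem, A.F., Sherman, F.S.: Grid-free simulation of diffusion using random walk methods. J. Comput. Phys. **61**, 1–37 (1985)
13. Jourdain, B.: Diffusion processes associated with nonlinear evolution equations for signed measures. Methodol. Comput. Appl. Probab. **2**, 69–91 (2000)
14. Hopf, E.: The partial differential equation $u_t+uu_x=\mu u_{xx}$. Comm. Pure Appl. Math. **3**, 201–230 (1950)
15. Kuipers, L., Niederreiter, H.: Uniform Distribution of Sequences. Wiley, New York (1974)
16. Lécot, C.: A Direct Simulation Monte Carlo scheme and uniformly distributed sequences for solving the Boltzmann equation. Computing **41**, 41–57 (1989)
17. Lécot, C., El-Khettabi, F.: Quasi-Monte Carlo simulation of diffusion. J. Complexity **15**, 342–359 (1999)
18. L'Ecuyer, P., Lécot, C., Tuffin, B.: A randomized quasi-Monte Carlo simulation method for Markov chains. Oper. Res. **56**, 958–975 (2008)
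19. Lucier, B.J.: A moving mesh numerical method for hyperbolic conservation laws. Math. Comp. **46**, 59–69 (1986)
20. Morokoff, W.J., Caflisch, R.E.: A quasi-Monte Carlo approach to particle simulation of the heat equation. SIAM J. Numer. Anal. **30**, 1558–1573 (1993)
21. Nessyahu, H., Tadmor, E.: The convergence rate of approximate solutions for nonlinear scalar conservation laws. SIAM J. Numer. Anal. **29**, 1505–1519 (1992)
22. Roberts, S.: Convergence of a random walk method for the Burgers equation. Math. Comp. **52**, 647–673 (1989)
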